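# How Far Can the Lasso Be Debiased? Minimax Rates for Higher-Order Neyman Orthogonality under Bounded Row Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by carrying the triple Lasso of Chetverikov, Sørensen, and Tsyvinski beyond the second order. The target is one coefficient in a sub-Gaussian linear regression with $p$ controls and approximately sparse nuisance vectors with indices $s_\gamma\le s_\theta\le n^{1-\zeta}$, where $\zeta>0$ is fixed. The Gram matrix is unknown, and both it and its inverse have bounded row sums. For $p\ge n^{1+\zeta}$, $s_\gamma\ge\sqrt p$, and $s_\theta\le\sqrt{ns_\gamma}$, we find the minimax risk up to a factor $\log^2p$. It has infinitely many polynomial phases, and every order $k\ge2$ of Neyman orthogonality attains it in some of them. If $s_\gamma=s_\theta$, the same exponents hold in exactly sparse Gaussian models. For $n\log^2n\le p\le n^{1+o(1)}$, the risk is $n^{o(1)}(n^{-1/2}+s_\gamma s_\theta/n^2)$. Debiasing can therefore square the bias of the double Lasso but can go no further, and with equal sparsity indices the transition occurs at $n^{3/4}$. Our estimators are not known to be computable in polynomial time.

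## 1 Introduction

Estimators of a treatment coefficient that use many controls inherit a bias from regularization. For the double Lasso (Belloni, Chernozhukov, and Hansen, 2014), this bias is at most of order $\sqrt{\rho_\gamma\rho_\theta}$ up to logarithms, where $\rho_\gamma:=s_\gamma/n$ and $\rho_\theta:=s_\theta/n$. Chetverikov, Sørensen, and Tsyvinski (2026), abbreviated as CST below, reduce it with a second-order Neyman orthogonal moment function. Their method uses an estimator of the inverse Gram matrix with bounded row sums, and they also give a recursion that produces orthogonality of any order. However, their remainder $R_3$ matches that of the double Lasso in the worst case, and their growth conditions require $s_\gamma=o(\sqrt n)$. It is thus left open whether higher orders improve the worst case, and where any improvement must stop.

We answer these questions for sub-Gaussian models in which the Gram matrix and its inverse have bounded row sums. Our first main contribution is an upper bound. When $s_\gamma\le s_\theta\le\sqrt{ns_\gamma}$, suitably implemented moment functions of orders $2,3,4,5,\dots$ have, up to logarithms, biases at most
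$$\rho_\gamma^{1/2}\rho_\theta,\quad \rho_\gamma\rho_\theta^{1/2},\quad \rho_\gamma^{3/4}\rho_\theta,\quad \rho_\gamma\rho_\theta^{3/4},\quad\dots\quad\longrightarrow\ \rho_\gamma\rho_\theta .$$
No screening or signal-strength condition is needed. For $p\ge n$, the stochastic error at order $k$ is at most of order $(p^{k-1}/n^k)^{1/2}$.

Our second and principal contribution is a lower bound. For $p\ge n^{1+\zeta}$, $s_\gamma\ge\sqrt p$, and $s_\theta\le n^{1-\zeta}$, no estimator improves on the best of these trade-offs by more than a factor of order $\log^2p$. The hard models connect the treatment to the outcome through a chain of sparse correlations among the controls. Much of the chain may be detectable, but we show that one of its links can be deleted without the data revealing it.

Our third contribution covers two further cases. For $n\log^2n\le p\le n^{1+o(1)}$ and $s_\theta\le n^{1-\zeta}$, the risk is $n^{-1/2+o(1)}$ exactly when $s_\gamma s_\theta\le n^{3/2+o(1)}$. For $s_\gamma=s_\theta$, the exponents of our main theorem persist under exact sparsity.

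These results bear on three literatures. The first concerns the limits of debiasing. Cai and Guo (2017) obtain the rate $n^{-1/2}+s\log p/n$ for $s\le p^{c}$ with $c<1/2$, and Xie and Huang (2026) treat general loadings under the same restriction. Javanmard and Montanari (2018) obtain bounds involving the smaller of two sparsity indices. The lower bound of Bradic, Chernozhukov, Newey, and Zhu (2019) uses an identity Gram matrix and $p$ of order at least $n^2$, up to logarithms. We work with $s\ge\sqrt p$ and $n\le p\le n^2$, a regime that Fan, Weng, and Zhou (2019) single out as unresolved for a related functional.

The second literature concerns dense regression with an unknown Gram matrix. Verzelen and Gassiat (2018) and Kong and Valiant (2018) prove lower bounds for the explained variance, and the latter paper has the same stochastic error terms as ours. Lu (2026) finds the minimax rate for linear functionals under eigenvalue bounds when $p/n$ is bounded. These are the closest earlier lower bounds. They impose neither sparsity nor row-sum restrictions, and the bias sequence above does not arise there.

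The third concerns higher-order orthogonality. Our moment functions are not new: they are the higher-order influence functions of Robins, Li, Tchetgen, and van der Vaart (2008) for this model. See also Bonhomme, Jochmans, Newey, and Weidner (2026). Escanciano and Terschuur (2026) find the least variance of a second-order orthogonal moment, whereas our lower bounds apply to all estimators.

Section 2 defines the estimators and states the minimax rate. Section 3 contains the two extensions. All proofs are in the Appendix.

### Notation

We write $[k]:=\{1,\dots,k\}$ and use $\mathrm E_I$ for the average over $i\in I$. For a matrix $A$, $\|A\|_\infty$ is the largest absolute row sum. If $A$ is symmetric, this bounds its operator norms on $\ell_1$ and $\ell_2$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. Throughout, $n\ge3$ and $\lambda:=\sqrt{\log p/n}$.

## 2 Minimax Rate

### 2.1 Model, Higher-Order Neyman Orthogonality, and Estimation

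We observe $n$ independent copies of $(X,D,Y)\in\mathbb R^p\times\mathbb R\times\mathbb R$, where
$$Y=D\beta_0+X^\top\theta_0+\varepsilon,\quad \mathrm E[\varepsilon\mid D,X]=0,\qquad D=X^\top\gamma_0+\nu,\quad \mathrm E[\nu X]=0 .$$
Let $\phi_0:=\theta_0+\beta_0\gamma_0$, $\Sigma_0:=\mathrm E[XX^\top]$, and $\Theta_0:=\Sigma_0^{-1}$. Fix $M\ge3$ and integers $1\le s_\gamma\le s_\theta$.

**Assumption 2.1.** We have $|\beta_0|\le M$, $\mathrm E[\nu^2]\ge1/M$, and $\mathrm E\exp(\langle x,(X,\nu,\varepsilon)\rangle^2/M^2)\le2$ for all unit vectors $x$.

**Assumption 2.2.** There is $\bar\gamma_0$ with $\|\bar\gamma_0\|_0\le s_\gamma$, $\|\gamma_0-\bar\gamma_0\|_2^2\le s_\gamma/n$, and $\|\gamma_0-\bar\gamma_0\|_1^2\le s_\gamma^2/n$. The same holds for $\theta_0$ with $s_\theta$.

**Assumption 2.3.** We have $\|\Sigma_0\|_\infty\le M$ and $\|\Theta_0\|_\infty\le M$.

Assumption 2.1 replaces the bounded controls and fourth moments of CST by sub-Gaussian tails. Assumption 2.2 is their notion of approximate sparsity. The bound on $\Theta_0$ in Assumption 2.3 is the population counterpart of their Assumption 2.5(2). The bound on $\Sigma_0$ is additional; it only strengthens our lower bounds, but our upper bound relies on it. The Toeplitz designs simulated by CST satisfy both bounds.

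Let $\mathcal P$ be the class of distributions satisfying these assumptions, and let
$$\mathcal R:=\inf_{\widehat\beta}\sup_{P\in\mathcal P}\mathrm E_P|\widehat\beta-\beta_0| .$$

For $\eta:=(\gamma,\phi,\Theta)$, put $\check D:=D-X^\top\gamma$ and $U:=Y-X^\top\phi-\beta\check D$. For $k\ge2$, define
$$\psi_k(\beta,\eta):=\mathrm E[U\check D]-\sum_{j=0}^{k-2}\mathrm E[UX^\top]\,\Theta\,(I-\mathrm E[XX^\top]\Theta)^{j}\,\mathrm E[X\check D].$$
The function $\psi_2$ is the triple Lasso moment function.

**Lemma 2.1.** *With $v:=\gamma-\gamma_0$ and $w:=\phi-\phi_0-\beta_0v$,*
$$\psi_k(\beta_0,\eta)=w^\top\Sigma_0(I-\Theta\Sigma_0)^{k-1}v .$$
*In particular, $\psi_k$ is Neyman orthogonal to order $k$.*

To construct the estimator, split the sample into parts $I(0),\dots,I(k)$ of nearly equal size and let $S_l:=\mathrm E_{I(l)}[X_iX_i^\top]$. On $I(0)$, compute Lasso estimators $\widehat\gamma$ and $\widehat\phi$ of $\gamma_0$ and $\phi_0$, using half the mean squared error as loss and the penalty $C_0\lambda$ for a large $C_0=C_0(k,M)$. Next, define
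$$d(x,y):=\lambda\|x\|_1\|y\|_2+\lambda\|x\|_2\|y\|_1+\lambda^2\|x\|_1\|y\|_1,\qquad \|E\|_d:=\sup_{x,y\ne0}\frac{|x^\top Ey|}{d(x,y)} .$$
Let $\widehat\Sigma$ be a measurable minimizer of $\|S_0-\Sigma\|_d$ over the compact set of symmetric positive definite matrices satisfying Assumption 2.3. Set $\widehat\Theta:=\widehat\Sigma^{-1}$.

Finally, let $\widehat D_i:=D_i-X_i^\top\widehat\gamma$, $\widehat Y_i:=Y_i-X_i^\top\widehat\phi$, and
$$T(U):=\mathrm E_{I(1)}[U_i\widehat D_i]-\sum_{j=2}^k\mathrm E_{I(1)}[U_iX_i^\top]\,\widehat\Theta\prod_{l=2}^{j-1}(I-S_l\widehat\Theta)\;\mathrm E_{I(k)}[X_i\widehat D_i].$$
The estimator $\widehat\beta_k$ is $T(\widehat Y)/T(\widehat D)$ truncated to $[-M,M]$, and zero if the denominator vanishes.

**Remark 2.1.** Unlike CST, we keep all rows of $\widehat\Theta$. This removes their selection remainder at the cost of variance. We do not know how to compute $\widehat\Sigma$ in polynomial time, so our upper bounds describe what is statistically possible. ∎

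### 2.2 Minimax Theory

For $m\ge0$ and $k\ge1$, define
$$\sigma_{2m}:=\rho_\gamma^{2^{-m}},\qquad \sigma_{2m+1}:=\rho_\theta^{2^{-m}},\qquad B_k:=\frac{\rho_\gamma\rho_\theta}{\sigma_k},\qquad V_k:=\sqrt{\frac{p^{k-1}}{n^k}} .$$
Note that $\sigma_{l+2}=\sqrt{\sigma_l}$. If $s_\gamma\le s_\theta\le\sqrt{ns_\gamma}$, then $\sigma_l$ is nondecreasing, and so $B_k$ is nonincreasing.

**Theorem 2.1.** *Fix $k\ge2$. There are $c,C>0$, depending only on $(k,M)$, with the following property. Suppose that $p\ge n$, that $s_\theta\log p\le cn$, and, if $k$ is odd, that $s_\theta\le\sqrt{ns_\gamma}$. Then*
$$\sup_{P\in\mathcal P}\mathrm E_P|\widehat\beta_k-\beta_0|\le C(B_k\log^2p+V_k).$$

To see where $B_k$ comes from, ignore logarithms. The Lasso error $v$ has $\lambda\|v\|_1\lesssim\rho_\gamma$ and $\|v\|_2\lesssim\sqrt{\rho_\gamma}$. Multiplication by $I-\widehat\Theta\Sigma_0$ preserves the first bound and replaces the second by its geometric mean with $\rho_\gamma$. Repeated multiplication therefore drives the $\ell_2$ bound down to $\rho_\gamma$ and no lower. The next theorem shows that this saturation is a property of the problem.

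**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge1$ and $p\ge kn$. If $\sqrt p\le s_\gamma\le s_\theta\le\sqrt{ns_\gamma}$, then*
$$\mathcal R\ge c^k\min\{B_k,\ k^{-k/2}V_{k+1}\}.$$
*If instead $p\le n^2$ and $s_\theta\le n$, the same bound holds with $\rho_\gamma\rho_\theta$ in place of $B_k$. Both bounds hold already for Gaussian distributions with $\|\Sigma_0-I\|_\infty\le1/2$.*

In words, every estimator must either bear the bias of order $k$ or pay the stochastic error of order $k+1$. Combining the two theorems gives our main result.

**Theorem 2.3.** *Fix $\zeta>0$. Suppose that $p\ge n^{1+\zeta}$ and $\sqrt p\le s_\gamma\le s_\theta\le\min\{\sqrt{ns_\gamma},n^{1-\zeta}\}$. Then, for large $n$ and with constants depending only on $(\zeta,M)$,*
$$r_n\lesssim\mathcal R\lesssim r_n\log^2p,\qquad r_n:=\min_{k\ge2}(B_k+V_k).$$
*The upper bound is attained by $\widehat\beta_k$ for some $k\le2+1/\zeta$.*

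For example, let $s_\gamma=n^{0.8}$ and $s_\theta=n^{0.85}$. The double Lasso bound is then $n^{-7/40}$. Up to logarithms, Theorem 2.3 gives the following values.

| $p$ | best order $k$ | minimax risk | $V_2$ |
|---|---|---|---|
| $n^{3/2}$ | 2 | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{49/40}$ | 3 | $n^{-11/40}$ | $n^{-31/80}$ |
| $n^{17/15}$ | 4 | $n^{-3/10}$ | $n^{-13/30}$ |
| $n^{35/32}$ | 5 | $n^{-5/16}$ | $n^{-29/64}$ |

The table continues indefinitely. For any $k\ge2$, choose $p$ so that $V_k=B_k$; then $B_l+V_l$ is polynomially larger for every $l\ne k$. The last column is the risk bound for $\widehat\beta_2$ when $\Theta_0$ is known and used in place of $\widehat\Theta$, in which case the bias vanishes by Lemma 2.1. Not knowing the Gram matrix thus has a polynomial cost.

## 3 Extensions

### 3.1 Nearly Proportional Dimension

**Theorem 3.1.** *Fix $\zeta>0$ and suppose that $s_\theta\le n^{1-\zeta}$.*

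1. *If $n\le p\lesssim n$ and $s_\gamma s_\theta\le n^{3/2-\zeta}$, then $\widehat\beta_k$ has risk $O(n^{-1/2})$ uniformly over $\mathcal P$, for some $k$ depending only on $\zeta$.*
2. *If $n\log^2n\le p\le n^{1+o(1)}$, then $\mathcal R=n^{o(1)}\big(n^{-1/2}+s_\gamma s_\theta/n^2\big)$.*

For $s_\gamma=s_\theta=n^a$ and $p\asymp n$, the double Lasso bound gives the $\sqrt n$ rate when $a<1/2$. By Theorem 2.1, orders $2,4,6,\dots$ give it when $a<2/3,\ 5/7,\ 11/15,\dots$, and these thresholds increase to $3/4$.

**Remark 3.1.** The converse in Part 2 requires $p\ge n\log^2n$; we do not prove one for bounded $p/n$. We also claim no limiting distribution in Part 1. ∎

### 3.2 Exact Sparsity

The distributions used for Theorem 2.2 exploit the approximation errors allowed by Assumption 2.2. With equal sparsity indices, this does not affect the exponents.

**Theorem 3.2.** *In the setting of Theorem 2.3, let $s_\gamma=s_\theta=s$ and fix $\omega>0$. For large $n$, the minimax risk over the Gaussian members of $\mathcal P$ with $\|\gamma_0\|_0\le s$ and $\|\theta_0\|_0\le s$ is at least $c\,n^{-\omega}r_n$, where $c>0$ depends only on $(\zeta,\omega)$.*

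# Appendix

## A Proofs for Results from Main Text

**Proof of Lemma 2.1.** At $\beta=\beta_0$, we have $U=\varepsilon-X^\top w$ and $\check D=\nu-X^\top v$. Hence $\mathrm E[U\check D]=w^\top\Sigma_0v$, $\mathrm E[UX]=-\Sigma_0w$, and $\mathrm E[X\check D]=-\Sigma_0v$. With $A:=I-\Theta\Sigma_0$, the sum in $\psi_k$ equals
$$w^\top\Sigma_0\sum_{j=0}^{k-2}A^j(I-A)v=w^\top\Sigma_0(I-A^{k-1})v,$$
which gives the identity. Since $A=(\Theta_0-\Theta)\Sigma_0$, the function $\psi_k(\beta_0,\eta)$ is a homogeneous polynomial of degree $k+1$ in $\eta-\eta_0$. ∎

**Proof of Theorem 2.1.** Condition on $I(0)$ and work on the event of Lemma B.1. Its complement contributes $O(1/p)=O(V_k)$ to the risk. Let $L:=\log p$, and define $v$, $w$, and $A$ as above with the estimators substituted.

*Step 1: bias.* The matrices $\Sigma_0$, $\widehat\Theta$, and $A=\widehat\Theta(\widehat\Sigma-\Sigma_0)$ are bounded on $\ell_1$ and $\ell_2$. Thus, for every $y$,
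$$\|Ay\|_2^2=(\widehat\Theta Ay)^\top(\widehat\Sigma-\Sigma_0)y\lesssim d(y,y)=2\lambda\|y\|_1\|y\|_2+\lambda^2\|y\|_1^2 .$$
Starting from Lemma B.1 and using $L\rho_\theta\le1$, induction on $i\le k$ gives
$$\lambda\|A^iv\|_1\lesssim L\rho_\gamma,\qquad \|A^iv\|_2\lesssim(L\rho_\gamma)^{1-2^{-i-1}} .$$
The same bounds hold for $w$ with $\rho_\theta$. Since $A^\top\Sigma_0=\Sigma_0A$, for $i+j=k-2$ we obtain
$$|w^\top\Sigma_0A^{k-1}v|=|(\widehat\Theta\Sigma_0A^jw)^\top(\widehat\Sigma-\Sigma_0)A^iv|\lesssim L^2\rho_\gamma\rho_\theta\Big(\frac1{\sigma_{2i+2}}+\frac1{\sigma_{2j+3}}\Big).$$
Take $i=j$ if $k$ is even and $i=j+1$ if $k$ is odd. The two indices are then $k$ and $k+1$, and $\sigma_{k+1}\ge\sigma_k$ by assumption. By Lemma 2.1, the conditional mean of $T(\widehat Y-\beta_0\widehat D)$ is therefore $O(L^2B_k)$.

The same algebra shows that $T(\widehat D)$ has conditional mean $\mathrm E[\nu^2]+v^\top\Sigma_0A^{k-1}v$. This is at least $3/(4M)$ if $c$ is small.

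*Step 2: variance.* Let $U$ be $\widehat D$ or $\widehat Y-\beta_0\widehat D$. By Assumption 2.1, for fixed $x,y$ and $l\ge1$,
$$\operatorname{var}(x^\top S_ly)\lesssim\|x\|_2^2\|y\|_2^2/n,\qquad \operatorname{var}(x^\top\mathrm E_{I(l)}[X_iU_i])\lesssim\|x\|_2^2/n .$$
Summing over basis vectors $x$ gives $\mathrm E\|S_ly\|_2^2\lesssim(p/n)\|y\|_2^2$ and $\mathrm E\|\mathrm E_{I(l)}[X_iU_i]\|_2^2\lesssim p/n$.

The $j$th summand of $T(U)$ is a product of $j$ independent factors. By the Efron–Stein inequality, its variance is at most the sum over factors of the expected variance given the other factors. Each such term is $O(n^{-1}(p/n)^{j-1})$. The leading term of $T(U)$ has variance $O(1/n)$. Hence $\operatorname{var}(T(U))\lesssim V_k^2$.

*Step 3.* By Chebyshev's inequality, $T(\widehat D)<1/(2M)$ has probability $O(\min\{1,V_k^2\})=O(V_k)$. Otherwise, $|\widehat\beta_k-\beta_0|\le2M|T(\widehat Y-\beta_0\widehat D)|$. Steps 1 and 2 now give the claim. ∎

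**Proof of Theorem 2.2.** *Step 1: parameters.* We choose a unimodal sequence $\tau_1,\dots,\tau_k\in[\sqrt p/n,1]$ with two properties. First, $\tau_1\ge\rho_\gamma$ and $\tau_k\ge\rho_\theta$. Second, of any two neighbors, the larger is at least the square root of the smaller.

For the first claim, list the $\sigma_l$ with even $l\le k-2$ in increasing order, then $\sigma_k$, then the $\sigma_l$ with odd $l\le k-2$ in decreasing order. The indices of neighbors differ by at least two, which gives the second property. For the second claim, take $\tau_j\equiv1$. In both cases let $B:=\rho_\gamma\rho_\theta/\max_j\tau_j\le\rho_\gamma$.

Set $q:=\lfloor p/k\rfloor$ and $t_j:=\lceil n\tau_j\rceil$. For a small absolute constant $c_1$, set
$$\delta_0^2:=\frac{c_1\rho_\gamma^2}{\tau_1},\qquad \delta_j^2:=c_1\frac{\tau_j\wedge\tau_{j+1}}{\tau_j\vee\tau_{j+1}}\ \ (1\le j<k),\qquad \delta_k^2:=\frac{c_1\rho_\theta^2}{\tau_k}.$$
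By unimodality, $\prod_j\delta_j=c_1^{(k+1)/2}B$. Conditions (B.1) and (B.2) of Lemma B.3 hold, even with every $\delta_j$ doubled. Decrease $\delta_0$, if necessary, until (B.3) also holds for the doubled values. Since $q\ge p/(2k)$, we still have
$$\textstyle\prod_j\delta_j\ge c^k\min\{B,k^{-k/2}V_{k+1}\}.\tag{A.1}$$

*Step 2: distributions.* Take $k$ disjoint blocks of $q$ coordinates. In block $j$, form $t_j$ disjoint groups of $N_j:=\lfloor q/t_j\rfloor$ coordinates. Independently in each group, pick one coordinate uniformly and give it the value $\pm t_j^{-1/2}$ with a random sign. This defines independent unit vectors $u_1,\dots,u_k$ with disjoint supports.

Given these vectors, let $D,Y\sim N(0,1)$ and $\widetilde X\sim N(0,\Gamma)$ be independent, and set
$$X=aD+bY+\widetilde X,\quad a:=\delta_0u_1,\quad b:=\delta_ku_k,\quad \Gamma:=I+\sum_{j=1}^{k-1}\delta_j(u_ju_{j+1}^\top+u_{j+1}u_j^\top).\tag{A.2}$$
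Let $g:=\Gamma^{-1}a$ and $h:=\Gamma^{-1}b$. Gaussian conditioning and the Sherman–Morrison formula give, for any $a$ and $b$,
$$\beta_0=-\kappa\,g^\top\Gamma h,\qquad\theta_0=\kappa h,\qquad\gamma_0=\kappa'(g+\beta_0h),\qquad\Sigma_0=\Gamma+aa^\top+bb^\top,\tag{A.3}$$
where $\kappa:=(1+b^\top\Gamma^{-1}b)^{-1}=\mathrm E[\varepsilon^2]$ and $\kappa':=(1+a^\top(\Gamma+bb^\top)^{-1}a)^{-1}=\mathrm E[\nu^2]$.

We check that this distribution lies in $\mathcal P$. By (B.2), $\|\Gamma-I\|_\infty\le1/4$ for small $c_1$. Also $\|aa^\top\|_\infty=\delta_0^2$ and $\|bb^\top\|_\infty=\delta_k^2$. Hence $\|\Sigma_0-I\|_\infty\le1/2$ and $\kappa,\kappa'\in[1/2,1]$. By the Neumann series, $\|\Theta_0\|_\infty\le2$ and $\|\Gamma^{-1}\|_\infty\le2$. In particular,
$$\|g\|_1\le2\delta_0\sqrt{t_1}\le\frac{s_\gamma}{2\sqrt n},\qquad\|g\|_2\le2\delta_0\le\frac{\sqrt{\rho_\gamma}}2,$$
and the same holds for $h$ with $s_\theta$.

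On the span of the $u_j$, the matrix $\Gamma$ acts as a tridiagonal matrix $J$ with unit diagonal and $2^{-k}\le\det J\le1$. Cramer's rule gives
$$|g^\top\Gamma h|=\textstyle\prod_j\delta_j/\det J.\tag{A.4}$$
Thus $\frac12\prod_j\delta_j\le|\beta_0|\le\rho_\gamma$. It follows from (A.3) that Assumption 2.2 holds with $\bar\gamma_0=\bar\theta_0=0$. Assumptions 2.1 and 2.3 hold as well.

If any one $\delta_i$ is replaced by zero, the distribution remains in $\mathcal P$ and has $\beta_0=0$.

*Step 3.* Two independent copies of $u_j$ pick the same coordinate in a given group with probability $1/N_j\le2t_j/q$. Lemma B.3, without side information, therefore gives an index $i$ for which the mixtures with and without $\delta_i$ are within $1/2$ in total variation. Le Cam's two-point argument yields $\mathcal R\ge\prod_j\delta_j/16$, and (A.1) completes the proof. ∎

**Proof of Theorem 2.3.** We have $B_1=\rho_\gamma\ge V_2\ge V_1$. Let $k$ be the largest index with $B_k\ge V_k$. Since $B_k\le1$ and $p\ge n^{1+\zeta}$, we have $k\le1+1/\zeta$.

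Put $r:=\min\{B_k,V_{k+1}\}$. By monotonicity, $B_l+V_l\ge r$ for every $l$. Conversely, $B_{k+1}+V_{k+1}\le2V_{k+1}$ and $B_k+V_k\le2B_k$, and if $k=1$ then $r=V_2$. Hence $r\le r_n\le2r$, and the bound $2r$ is achieved by an order $l\in\{k,k+1\}$ with $l\ge2$. Apply Theorem 2.2 with $k$ and Theorem 2.1 with $l$. ∎

**Proof of Theorem 3.1.** Since $\rho_\gamma\ge1/n$, we have $B_{2m}\le\rho_\gamma\rho_\theta\,n^{2^{-m}}$. Theorem 2.1 with $2^{-m}<\zeta/2$ gives Part 1. Taking $m$ arbitrarily large but fixed gives the upper bound in Part 2.

For the lower bound, use the second claim of Theorem 2.2 with $k:=\lceil\log n/\log\log n\rceil$. For large $n$, we have $p/(kn)\ge\log n$, and so $k^{-k/2}V_{k+1}\ge n^{-1/2}(\log n)^{k/2}\ge1$. Thus $\mathcal R\ge c^k\rho_\gamma\rho_\theta=n^{-o(1)}\rho_\gamma\rho_\theta$. Finally, $\mathcal R\gtrsim n^{-1/2}$ follows from the Gaussian submodel with $\gamma_0=\theta_0=0$. ∎

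**Proof of Theorem 3.2.** We use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999). We may assume $\omega<\zeta$. Let $k$ and $r\ge n^{-1/2}$ be as in the proof of Theorem 2.3. Put $\rho:=s/n$ and $\alpha:=n^{-\omega/4}$.

Take the construction (A.2) with $\delta_0$ and $\delta_k$ multiplied by $\alpha^2$. The null hypothesis sets $\delta_i=0$, for the index $i$ supplied in Step 3 below. By (A.1) and (A.4), $|g^\top\Gamma h|\gtrsim\alpha^4r$ under the alternative, and it is zero under the null. The $\ell_1$ norms of $g$ and $h$ are at most $\alpha^2s/\sqrt n$, and their $\ell_2$ norms are at most $\alpha^2\sqrt\rho$.

*Step 1: sparsification.* Fix an integer $K>8/\omega+1$ and let $\pi_j:=s/(4kt_j)\le1/4$. Let $Q_j$ be the law that puts mass $1-\pi_j$ at zero and spreads mass $\pi_j$ uniformly on $[-1,1]$.

For $\ell\in\operatorname{supp}u_j$, put $x_\ell:=\sqrt n\,g_\ell/\alpha$. Since $|g_\ell|$ is constant on this support, $|g_\ell|\le\|g\|_1/t_j$, and so $|x_\ell|/\pi_j\le4k\alpha\to0$. Consider the law with mass $1-\pi_j$ at $-x_\ell$ and density $\pi_jf_\ell$ on $[-1,1]$. We choose $f_\ell$ so that its moments of orders $0,\dots,K$ equal those of $Q_j$. These linear equations are solved by $f_\ell=1/2$ plus a polynomial of degree at most $K$ and supremum norm $O(|x_\ell|/\pi_j)$. Hence $f_\ell\ge0$ for large $n$.

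Draw $\sqrt n\,\xi_\ell/\alpha$ independently from these laws, and set $\xi_\ell:=0$ off the supports. Define $\xi'$ independently in the same way from $h$. Given the $u_j$, all entries are centered and bounded by $\alpha/\sqrt n$, and $\mathrm E\|\xi\|_2^2,\ \mathrm E\|\xi'\|_2^2\le\alpha^2\rho$.

*Step 2: the exactly sparse model.* Let $\widetilde g:=g+\xi$ and $\widetilde h:=h+\xi'$, and use (A.2) with loadings $\Gamma\widetilde g$ and $\Gamma\widetilde h$ in place of $a$ and $b$. Each of $\widetilde g$ and $\widetilde h$ has $s/4$ nonzero entries on average, so at most $s/2$ with probability tending to one. These entries are at most $2\alpha/\sqrt n$ in absolute value.

On that event, (A.3) shows that the distribution is in $\mathcal P$, that $\gamma_0$ and $\theta_0$ are $s$-sparse, and that $\kappa\ge1/2$. Computing variances, and using $\sqrt\rho=o(\alpha^2)$, gives
$$\widetilde g^\top\Gamma\widetilde h-g^\top\Gamma h=O_P(\alpha^2\sqrt{\rho/n})=o_P(\alpha^4r).$$
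With probability tending to one, the two hypotheses therefore separate $\beta_0$ by a multiple of $\alpha^4r=n^{-\omega}r$. It remains to show that their mixtures are within $1/2+o(1)$ in total variation.

*Step 3: indistinguishability.* We make three reductions, each costing $o(1)$ in total variation under either hypothesis.

First, replace the loadings $a+\Gamma\xi$ and $b+\Gamma\xi'$ by $a+\xi$ and $b+\xi'$. The expected Kullback–Leibler divergence is at most a constant times $n\sum_j\mathrm E[\langle u_j,\xi\rangle^2+\langle u_j,\xi'\rangle^2]\le2k\alpha^2$.

Second, we simulate the resulting sample from two sources. One is a sample from (A.2) with parameters $(\sqrt2a,\sqrt2b,2\Gamma-I)$, whose $n\times p$ matrix of controls we call $X^\circ$. The other is the side information $y:=2\sqrt n\,\xi+z$ and $y':=2\sqrt n\,\xi'+z'$, with $z,z'$ independent standard normal vectors. Let $G$ be the $n\times2$ matrix with rows $(D_i,Y_i)/\sqrt{2n}$. With probability tending to one, $GG^\top\preceq I$. On this event, let $Z$ have independent $N(0,I-GG^\top)$ columns. Then $(X^\circ+G[y\ \ y']^\top+Z)/\sqrt2$ has the required law.

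Third, in $y$ and $y'$, replace the laws from Step 1 by $Q_j$. Two laws on $[-2\alpha,2\alpha]$ with $K$ equal moments are within $O(\alpha^{K+1})$ in total variation after convolution with $N(0,1)$. This follows from Taylor's expansion of the normal density in $L_1$. The total cost is $O(p\alpha^{K+1})=o(1)$, since $p\le n^2$.

The side information now has the same law under both hypotheses. It is independent across groups and does not depend on the signs of the $u_j$. Let $\Lambda$ be the likelihood ratio of $(y_\ell,y'_\ell)$ for a picked coordinate against an unpicked one. Symmetry of $Q_j$ gives $\Lambda\ge e^{-4\alpha^2}$, and the mean of $\Lambda$ at a picked coordinate is at most $e^{8\alpha^2}$.

Two posterior draws pick the same coordinate in a group with probability equal to the expected posterior weight of the true coordinate. This is at most $e^{12\alpha^2}/N_j\le4t_j/q$. Lemma B.3 therefore applies to the parameters $(\sqrt2\delta_0,2\delta_1,\dots,2\delta_{k-1},\sqrt2\delta_k)$ and supplies the index $i$. Le Cam's argument completes the proof. ∎

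## B Auxiliary Lemmas

**Lemma B.1.** *Under the conditions of Theorem 2.1, with probability $1-O(1/p)$, we have $\|\widehat\Sigma-\Sigma_0\|_d\lesssim1$,*
$$\lambda\|\widehat\gamma-\gamma_0\|_1+\|\widehat\gamma-\gamma_0\|_2^2\lesssim\rho_\gamma\log p,\qquad \lambda\|\widehat\phi-\phi_0\|_1+\|\widehat\phi-\phi_0\|_2^2\lesssim\rho_\theta\log p .$$

*Proof.* The arguments are standard; compare Loh and Wainwright (2012) and Bickel, Ritov, and Tsybakov (2009).

Let $E:=S_0-\Sigma_0$. Bernstein's inequality, a $1/4$-net, and a union bound show that, with probability $1-O(1/p)$, we have $|x^\top Ey|\lesssim\lambda\sqrt t+\lambda^2t$ for all $t\in[p]$ and all $t$-sparse unit vectors $x,y$. Sorting the entries of any $x$ by size and cutting them into blocks of length $t$ gives pieces whose $\ell_2$ norms sum to at most $\|x\|_2+\|x\|_1/\sqrt t$. Thus, for unit vectors with $\|x\|_1\ge\|y\|_1$,
$$|x^\top Ey|\lesssim(\lambda\sqrt t+\lambda^2t)(1+\|x\|_1/\sqrt t)(1+\|y\|_1/\sqrt t).$$
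Taking $t:=\lceil\min\{\|x\|_1^2,\lambda^{-2}\}\rceil$ gives $\|E\|_d\lesssim1$. The definition of $\widehat\Sigma$ gives $\|\widehat\Sigma-\Sigma_0\|_d\le2\|E\|_d$.

Next, Bernstein's inequality gives $\|\mathrm E_{I(0)}[X_i\nu_i]\|_\infty\le C_0\lambda/2$ with probability $1-O(1/p)$. Let $\Delta:=\widehat\gamma-\gamma_0$, $\bar\rho:=\rho_\gamma\log p$, and $F:=\operatorname{supp}\bar\gamma_0$. The Lasso basic inequality yields
$$\Delta^\top S_0\Delta+C_0\lambda\|\Delta\|_1\le4C_0\lambda(\|\Delta_F\|_1+\|\gamma_{0,F^c}\|_1)\lesssim\sqrt{\bar\rho}\,\|\Delta\|_2+\bar\rho .$$
Therefore
$$\|\Delta\|_2^2\lesssim\Delta^\top S_0\Delta+d(\Delta,\Delta)\lesssim\sqrt{\bar\rho}\,\|\Delta\|_2+\bar\rho+\sqrt{\bar\rho}\,\|\Delta\|_2^2 .$$
For small $\bar\rho$, the last term can be absorbed, which gives the claim for $\widehat\gamma$. The same argument applies to $\widehat\phi$, with noise $\varepsilon+\beta_0\nu$ and sparse approximation $\bar\theta_0+\beta_0\bar\gamma_0$. ∎

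For the remaining lemmas, fix $q$. We say that a random variable $R\in[-1,1]$ has *profile* $(r,t)$ if
$$\mathrm P\big(|R|>r+8\sqrt{z/q}+8z/t\big)\le e^{-z}\quad\text{for all }z\ge0 .$$

**Lemma B.2.** *Let $R$ and $R'$ be independent with profiles $(r,t)$ and $(r',t')$, where $t\le t'\le q$. Let $c_0:=10^{-6}$, and suppose that $0\le\mu\le c_0t'$, $\mu^2\le c_0qt$, and $\mu r'\le c_0t$. Then*
$$\mathrm E e^{\mu|RR'|}\le2\exp\big(\mu rr'+384\mu^2(r^2+r'^2)/q\big).$$
*If $R\equiv1$, the bound holds with $r=1$ under the single condition $0\le\mu\le c_0t'$.*

*Proof.* By stochastic domination, we may assume that $|R|\le r+8\sqrt{Z/q}+8Z/t$, and likewise for $R'$, with independent standard exponential variables $Z,Z'$. Using $|R|\le1$ and the AM–GM inequality,
$$\mu|RR'|\le\mu r'|R|+128\mu^2R^2/q+(1/8+8c_0)Z' .$$
This proves the claim for $R\equiv1$, since $\mathrm Ee^{Z'/4}=4/3$. In general,
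$$\mu r'|R|\le\mu rr'+128\mu^2r'^2/q+(1/8+8c_0)Z,$$
$$R^2\le3r^2+192Z/q+3\min\{1,8Z/t\}^2\le3r^2+216Z/t .$$
After substitution, the coefficients of $Z$ and $Z'$ are at most $1/4$, and $(4/3)^2\le2$. ∎

The next lemma is the core of the lower bounds. It iterates the second-moment method along the chain. At each link we use the Cauchy–Schwarz comparison of planted and null models that is familiar from the study of spiked random matrices.

**Lemma B.3.** *There is an absolute constant $c_*>0$ with the following property. Let $\sqrt q\le t_j\le n\le q$ for $j\in[k]$. Let $(u_j,\mathcal S_j)$, $j\in[k]$, be independent pairs, where $u_j$ is a unit vector in the $j$th of $k$ disjoint blocks of size $q$ and $\mathcal S_j$ is side information.*

*Let $\widetilde R_j$ be the inner product of two independent draws from the law of $u_j$ given $\mathcal S_j$. Assume that, unconditionally, $t_j\widetilde R_j$ is distributed as a sum of $\mathrm{Bin}(t_j,\varpi_j)$ independent random signs, with $\varpi_j\le4t_j/q$. With $t_0=t_{k+1}:=0$, suppose that*
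$$n\delta_j^2\le c_*(t_j\vee t_{j+1})\qquad(0\le j\le k),\tag{B.1}$$
$$\delta_j^2\le c_*\,\frac{t_j\wedge t_{j+1}}{t_j\vee t_{j+1}}\qquad(1\le j<k),\tag{B.2}$$
$$\prod_{j=0}^k\frac{n\delta_j^2}{c_*q}\le\frac1q .\tag{B.3}$$
*Given all the pairs, draw $n$ observations from (A.2). Then, for some $i\in\{0,\dots,k\}$, replacing $\delta_i$ by zero changes the joint law of the observations and $\mathcal S_1,\dots,\mathcal S_k$ by at most $1/2$ in total variation.*

*Proof.* *Step 1: one sample per link.* Given the $u_j$, viewed as vectors in $\mathbb R^q$, draw independent samples $W_0,\dots,W_k$ with $n$ rows each. Below, $Z$ denotes an independent standard normal vector.

- A row of $W_0$ is $(D,\ \sqrt2\delta_0Du_1+Z)$.
- For $1\le j<k$, a row of $W_j$ is a jointly Gaussian pair of standard normal vectors with cross-covariance $2\delta_ju_ju_{j+1}^\top$.
- A row of $W_k$ is $(\sqrt2\delta_kYu_k+Z,\ Y)$.

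Each block appears in two samples. Adding its two versions, dividing by $\sqrt2$, and filling unused coordinates with noise reproduces (A.2). It therefore suffices to prove the claim when $W_0,\dots,W_k$ are observed.

Let $\mathrm E_0$ denote expectation when $W_j$ is standard normal, which is the case $\delta_j=0$. Let $L$ and $L'$ be the likelihood ratios of $W_j$ against this law under $(u_j,u_{j+1})$ and $(u_j',u_{j+1}')$. Write $R:=\langle u_j,u_j'\rangle$ and $R':=\langle u_{j+1},u_{j+1}'\rangle$, with the convention that the overlap is $1$ at the ends $0$ and $k+1$.

For Gaussian rows with covariances $I+H$ and $I+H'$, we have $\mathrm E_0[LL']=\det(I-HH')^{-n/2}$. For an inner link, this equals $(1-4\delta_j^2RR')^{-n}$. For an end link, conditioning on $D$ or $Y$ gives $(1-4\delta_j^2RR')^{-n/2}$. Since $\delta_j^2\le c_*$, in both cases
$$\mathrm E_0[LL']\le\exp(\mu_j|RR'|/2),\qquad\mu_j:=16n\delta_j^2.\tag{B.4}$$

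*Step 2: prior overlaps.* For $|x|\le t_j$, the binomial representation gives
$$\mathrm Ee^{x\widetilde R_j}\le\big(1+\varpi_j(e^{x^2/(2t_j^2)}-1)\big)^{t_j}\le e^{4x^2/q}.$$
Chernoff's bound with $x=\min\{\sqrt{zq}/2,t_j\}$ yields
$$\mathrm P\big(|\widetilde R_j|>4\sqrt{z/q}+2z/t_j\big)\le2e^{-z}.\tag{B.5}$$
In particular, $\widetilde R_j$ has profile $(6/\sqrt q,t_j)$.

*Step 3: posterior overlaps.* Let $R_j$ be the inner product of two independent draws from the law of $u_j$ given $W_0,\dots,W_{j-1}$ and $\mathcal S_1,\dots,\mathcal S_j$. Put $R_0:=1$ and $r_0:=1$. We claim that, for an absolute constant $C_1\ge6$ and $0\le j<k$, the variable $R_{j+1}$ has profile $(r_{j+1},t_{j+1})$, where
$$r_{j+1}:=C_1\big(\mu_jr_j/q+q^{-1/2}\big)\le2C_1t_{j+1}/q.\tag{B.6}$$

We first check when Lemma B.2 applies. For an inner link $j$, let $t\le t'$ be the numbers $t_j,t_{j+1}$ in increasing order. Conditions (B.1) and (B.2) give
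$$\mu_j\le16c_*t',\qquad\mu_j^2\le256c_*^2qt,\qquad\mu_j\cdot2C_1t'/q\le32C_1c_*t .$$
For the end links, $\mu_0\le16c_*t_1$ and $\mu_k\le16c_*t_k$. Choose $c_*$ small in terms of $C_1$ and $c_0$. Then Lemma B.2 applies across every link, provided each profile $(r,t_l)$ involved has $r\le2C_1t_l/q$. Moreover, $\mu_jr_j\le t_{j+1}$ whenever $r_j$ obeys this bound or $j=0$.

Now assume the claim for $R_j$. Put $x:=\mu_jr_j/\sqrt q$, so that $1+x\le2t_{j+1}/\sqrt q$. Since $r_j\ge q^{-1/2}$, Lemma B.2 shows that
$$K:=\log\mathrm E\exp(\mu_j|R_j\widetilde R_{j+1}|)\quad\text{satisfies}\quad K+1\le C(1+x)^2,$$
where $R_j$ and $\widetilde R_{j+1}$ are independent and $C$ is absolute.

Condition on $W_0,\dots,W_{j-1}$ and $\mathcal S_1,\dots,\mathcal S_{j+1}$. Then $(u_j,u_{j+1})$ has a product law, and we write $\langle\cdot\rangle$ for the average over two independent draws from it. The sample $W_j$ has likelihood ratio $\langle L\rangle$. For $y>0$, let
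$$N:=\big\langle 1\{|u_{j+1}^\top u_{j+1}'|>y\}\,LL'\big\rangle .$$
By Bayes' formula, the conditional probability of $|R_{j+1}|>y$ is $\mathrm E_0[N/\langle L\rangle]$. Since $N\le\langle L\rangle^2$, this is at most $\mathrm E_0[\sqrt N]\le(\mathrm E_0N)^{1/2}$. Therefore
$$\mathrm P(|R_{j+1}|>y)\overset{(i)}{\le}\Big(\mathrm E\big[1\{|\widetilde R_{j+1}|>y\}e^{\mu_j|R_j\widetilde R_{j+1}|/2}\big]\Big)^{1/2}\overset{(ii)}{\le}\mathrm P(|\widetilde R_{j+1}|>y)^{1/4}e^{K/4},$$
where (i) uses Jensen's inequality and (B.4), and (ii) uses the Cauchy–Schwarz inequality.

Apply (B.5) with $4z+K+1$ in place of $z$. This shows that $R_{j+1}$ has profile $(r,t_{j+1})$ with
$$r=4\sqrt{(K+1)/q}+2(K+1)/t_{j+1}\le C_1(1+x)/\sqrt q .$$
Here $C_1$ depends only on $C$, because $1+x\le2t_{j+1}/\sqrt q$. The right-hand side equals $r_{j+1}$ and is at most $2C_1t_{j+1}/q$. This proves (B.6).

*Step 4: choice of the link.* Let $y_j:=n\delta_j^2/(c_*q)\le1$. If $c_*\le1/(32C_1)$, then (B.6) gives $r_{j+1}\le y_jr_j/2+C_1/\sqrt q$. Hence
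$$r_j\le y_0\cdots y_{j-1}+2C_1/\sqrt q .$$
Running Step 3 from the other end gives overlaps $R_j'$ based on $W_j,\dots,W_k$ and $\mathcal S_j,\dots,\mathcal S_k$. They have profiles $(r_j',t_j)$ with $r_j'\le y_j\cdots y_k+2C_1/\sqrt q$, and $R'_{k+1}=r'_{k+1}=1$.

Let $i$ be the first index with $y_0\cdots y_i\le q^{-1/2}$, which exists by (B.3). Then $y_0\cdots y_{i-1}>q^{-1/2}$, and so (B.3) also gives $y_i\cdots y_k\le q^{-1/2}$. Expanding the product,
$$\mu_ir_ir_{i+1}'=16c_*\,q\,y_ir_ir'_{i+1}\le16c_*(1+2C_1)^2 .$$
Since $r_i,r'_{i+1}\ge q^{-1/2}$, we also have $\mu_i^2(r_i^2+r_{i+1}'^2)/q\le2(\mu_ir_ir'_{i+1})^2$. For small $c_*$, Lemma B.2 thus gives $\mathrm E\exp(\mu_i|R_iR'_{i+1}|)\le4$.

All observations other than $W_i$ have the same law with and without $\delta_i$. Given these observations, the two ends of link $i$ are independent, and their overlaps are the independent variables $R_i$ and $R'_{i+1}$. By (B.4) and Jensen's inequality, the $\chi^2$ divergence between the two laws satisfies
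$$1+\chi^2\le\mathrm E\exp(\mu_i|R_iR'_{i+1}|/2)\le2 .$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/2$. ∎
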